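# A Short Proof of the Optimality of Entropy Regularized Policy Iteration for Decision Tree Learning in IBMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision Trees (DTs) are easy to inspect when they are small. Iterative Bounding Markov Decision Processes (IBMDPs) express the trade-off between their size and their accuracy as a partially observable control problem. Kohler, Akrour and Preux (2023b) showed that for classification this problem is equivalent to a fully observable one, and stated a convergence bound for Entropy Regularized Policy Iteration (ERPI). We give short proofs of both results. The equivalence follows by averaging one Bellman equation. For convergence, we show that the increments of a log-sum-exp potential lie between consecutive value functions, so that the cumulative error of ERPI obeys the recursion of value iteration. The argument needs no performance difference lemma, visitation distribution, Kullback–Leibler (KL) divergence or Hoeffding lemma. It gives the stated bound with its exact constant, for the last iterate and with an explicit step size that does not depend on the number of iterations.

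## 1. Introduction

A user can audit a DT by reading it, provided the tree is small. Greedy induction offers no guarantee that the accuracy of a tree justifies its size. The IBMDP framework of Topin et al. (2021) addresses this with Reinforcement Learning (RL): an agent pays to test the features of a hidden input before it predicts a label. A policy describes a tree when it is deterministic and depends only on the current bounds on the features. Such policies are in general hard to optimize.

Kohler et al. (2023b) identified classification as a tractable case. Their result has two parts. Theorem 5.3 of their paper reduces the IBMDP to an MDP over feature bounds. Theorem 5.2 bounds the distance to the best tree after $K$ iterations of ERPI. The first is proved by an induction on the laws of two processes. The second goes through a performance difference lemma, the optimality conditions of mirror descent, a three-point identity and Hoeffding's lemma.

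We prove both parts from the Bellman equations and the convexity of one function. The paper proceeds as follows.

**Sec. 2.** We recall the model and the algorithm.

**Sec. 3.** We state the two theorems and the two lemmas behind them. Complete proofs are in Appendix A.

**Sec. 4.** We compare the argument with existing analyses of ERPI, which is also known as softmax natural policy gradient.

**Sec. 5.** We discuss the step size, and a gap in the last step of the original convergence proof that our argument avoids.

**The main point is that the sum of the errors of ERPI contracts like the error of value iteration, up to a fixed additive term.**

## 2. Preliminaries

### 2.1 Markov decision processes

For a policy $\pi$, we write $V^\pi$, $Q^\pi$, $A^\pi=Q^\pi-V^\pi$ and $J(\pi)$ for its value function, Q-function, advantage function and return, with discount factor $\gamma\in[0,1)$.

We use two textbook facts about MDPs with countably many states, finite action sets and bounded rewards (Puterman, 1994, Ch. 6):

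- **(F1)** The value function of a stationary policy is the only bounded solution of its Bellman equation.
- **(F2)** Some deterministic stationary policy is optimal among all policies.

### 2.2 Iterative bounding MDPs for classification

Examples $\phi$ have $d\ge1$ features in $[0,1]$ and follow a distribution $\mu$, for instance the uniform one on a training set. A state is a pair $s=(\phi,o)$, where the observation $o$ is a box containing $\phi$. Initially $\phi\sim\mu$ and $o=o_0=[0,1]^d$. The action set $\mathcal A'$ contains two kinds of actions.

**Base actions.** There is one for each of at least two labels. Action $a$ earns $R(\phi,a)$. A fresh example is then drawn from $\mu$ and the box is reset to $o_0$.

**Information-Gathering Actions (IGAs).** Given an integer $p\ge1$, the IGA $(i,v)$ with $v\in\{\frac1{p+1},\dots,\frac p{p+1}\}$ cuts the $i$-th side of $o$ at relative position $v$. This partitions $o$ into two boxes $o^-$ and $o^+$. The example is kept, the box containing it is observed, and the reward is $\zeta$.

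Let $\Omega$ be the countable set of reachable boxes of positive $\mu$-measure. A maximum depth may be imposed by allowing only base actions in the deepest boxes. If the box does not determine its depth, a counter is included in $o$. All sums over actions run over the set $\mathcal A'(o)\subseteq\mathcal A'$ allowed at $o$.

As in the original proof, the interval $[R_{\min},R_{\max}]$ contains all rewards, including $\zeta$. We put

$$\Delta=R_{\max}-R_{\min}>0,\qquad N=|\mathcal A'|\ge3 .$$

### 2.3 Learning a decision tree with ERPI

A policy is *reactive* if it depends only on $o$. Let $\pi^*$ be a deterministic reactive policy of largest return.

For a function $f$ of the state, $f(o)$ denotes the average of $f(\phi,o)$ over $\phi\sim\mu(\cdot|o)$, the data distribution conditioned on the box. This defines $V^\pi(o)$, $Q^\pi(o,a)$, $A^\pi(o,a)$ and the average reward $R''(o,a)$. Kohler et al. first define these averages through the visitation distribution of $\pi$. Appendix A.1 checks that the two definitions agree.

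The *Observation-IBMDP* has states $\Omega$, initial state $o_0$, rewards $R''$ and transitions $T''$. A base action leads to $o_0$, and an IGA leads to $o^\pm$ with probability $\mu(o^\pm|o)$.

ERPI with step size $\alpha>0$ starts from $\theta_1=0$, that is, from the uniform policy, and iterates

$$\pi_k(a|o)\propto e^{\theta_k(o,a)},\qquad \theta_{k+1}(o,a)=\theta_k(o,a)+\alpha A^{\pi_k}(o,a).$$

We abbreviate $V_k=V^{\pi_k}$ and $Q_k=Q^{\pi_k}$, viewed as functions of the observation.

## 3. Analysing entropy regularization through cumulative values

The first lemma removes the hidden example. It is the only place where the base task has to be a supervised one.

**Lemma 3.1.** *Every reactive policy $\pi$ satisfies $J(\pi)=V^\pi(o_0)$ and*

$$V^\pi(o)=\sum_a\pi(a|o)Q^\pi(o,a),\qquad Q^\pi(o,a)=R''(o,a)+\gamma\sum_{o'}T''(o,a,o')V^\pi(o').\tag{1}$$

To follow ERPI, let $G_k=Q_1+\dots+Q_k$ with $G_0=0$, and define the potential

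$$\Phi_k(o)=F_o\big(G_k(o,\cdot)\big),\qquad F_o(q)=\frac1\alpha\log\Big(\frac1{|\mathcal A'(o)|}\sum_a e^{\alpha q_a}\Big).$$

The function $F_o$ is convex and its gradient is the softmax that ERPI plays. Comparing it with its tangents at two consecutive points gives the second lemma.

**Lemma 3.2.** *For every $\alpha>0$ and $k\ge1$, at every observation,*

$$V_k\le\Phi_k-\Phi_{k-1}\le V_{k+1}.$$

The increments telescope, and $\Phi_k$ is at least $\max_aG_k(\cdot,a)-(\log N)/\alpha$. Hence the largest cumulative error $u_k=\sup_o\sum_{j\le k}(V^{\pi^*}-V_j)(o)$ satisfies

$$u_{k+1}\le\gamma u_k+u_1+\frac{\log N}{\alpha}.\tag{2}$$

Summing a geometric series then proves convergence.

**Theorem 3.3.** *The returns $J(\pi_k)$ of ERPI are nondecreasing, and for all $\alpha>0$ and $K\ge1$,*

$$J(\pi^*)-J(\pi_K)\le\frac{1+\gamma+\dots+\gamma^{K-1}}{K}\left(\frac{\Delta}{1-\gamma}-\frac\Delta N+\frac{\log N}{\alpha}\right).\tag{3}$$

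*In particular, any step size $\alpha\ge25(1-\gamma)(\log N)/\Delta$ gives, for every $K\ge1$,*

$$J(\pi^*)-\max_{k\le K}J(\pi_k)\le B_K:=\frac{\sqrt{2\log|\mathcal A'|}\,(R_{\max}-R_{\min})}{2\sqrt{(1-\gamma)^3K}}.\tag{4}$$

Inequality (4) is Theorem 5.2 of Kohler et al. (2023b), whose statement leaves the step size to be chosen. It is attained here by the last iterate, and depends neither on $|\Omega|$ nor on the maximum depth.

Their Theorem 5.3 requires only the first lemma.

**Theorem 3.4.** *A reactive policy has the same return in the IBMDP and in the Observation-IBMDP. Every optimal policy of the Observation-IBMDP has return $J(\pi^*)$.*

Finally, ERPI outputs a stochastic policy while a tree needs a deterministic one. As in their Proposition 5.4, nothing is lost in the conversion.

**Proposition 3.5.** *If $\pi_D(o)\in\arg\max_aA^{\pi_K}(o,a)$ for all $o$, then $J(\pi_D)\ge J(\pi_K)$.*

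## 4. Related work

**Decision trees with reinforcement learning.** IBMDPs are due to Topin et al. (2021), and the Observation-IBMDP to Kohler et al. (2023a, 2023b). Garlapati et al. (2015) give an earlier MDP formulation of tree learning. Kohler et al. (2026) study sequential base tasks through partial observability. Lemma 3.1 is an instance of the belief-state reduction of Åström (1965), written as an intertwining of kernels in the manner of Rogers and Pitman (1981).

**Natural policy gradient.** The regret analysis followed by Kohler et al. goes back to Even-Dar et al. (2009). The closest work to ours is Agarwal et al. (2021), who proved the $O(1/K)$ rate for constant step sizes; see also Xiao (2022) and Liu et al. (2024). That rate is not new here. Lemma 3.2 is also not a new inequality: it is the pointwise form of their improvement lemma, which Barua and Khodadadian (2026) state for finite horizons.

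The difference is in the proof. Agarwal et al. apply the performance difference lemma to consecutive policies and again to the optimal policy. They telescope KL divergences under the optimal visitation distribution, and reuse their improvement lemma with that distribution as the initial one. Here two tangent inequalities and recursion (2) do this work.

The recursion also gives a sharper bound. In our notation, theirs is

$$\frac1{(1-\gamma)K}\Big(\frac\Delta{1-\gamma}+\frac{\log N}\alpha\Big).$$

When $N\le7$ and $\frac12\log N<(1-\gamma)K<2/\log N$, this bound exceeds $B_K$ for every $\alpha$, and so does the trivial bound $\Delta/(1-\gamma)$. Thus their result, as stated, does not give (4).

**Averaging in dynamic programming.** Nanda and Chen (2026) analyse natural policy gradient through monotonicity and contraction of smoothed Bellman operators, a viewpoint that we share. Their explicit rates concern geometrically increasing step sizes, whereas ERPI uses a constant one. Recursions for running sums appear in the analysis of regularized value iteration by Azar et al. (2012) and Vieillard et al. (2020). The log-sum-exp potential is standard in online learning (Cesa-Bianchi and Lugosi, 2006). Evaluating $\pi_{k+1}$ on $Q_k$ is the be-the-leader idea (Kalai and Vempala, 2005), and the last step of Lemma 3.2 is the policy improvement argument of Howard (1960).

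## 5. Discussion

**Step size.** Some choice of $\alpha$ is necessary in (4), since the policy stays uniform as $\alpha\to0$. Appendix A.4 of Kohler et al. (2023b) reaches the upper bound

$$\frac{\log N}{\alpha(1-\gamma)K}+\frac{\alpha\Delta^2}{8(1-\gamma)^3}$$

and substitutes $\alpha=\eta:=\sqrt{8(1-\gamma)(\log N)/K}\,/\Delta$. The two terms then equal $B_K/2$ and $B_K/(2(1-\gamma))$, and the minimum of their sum over all $\alpha$ is $B_K/\sqrt{1-\gamma}$. For $\gamma>0$, that calculation therefore does not yield (4) at any step size. Theorem 3.3 shows that the stated bound is nevertheless correct, with the step sizes given there.

Our bound also applies at the particular value $\eta$. In (3), the term containing $1/\eta$ contributes at most $B_K/2$. The rest contributes at most $\Delta/((1-\gamma)^2K)$, and at most $B_K$ by Appendix A.3. So step size $\eta$ gives (4) when $(1-\gamma)K\ge8/\log N$, and (4) is trivial when $(1-\gamma)K\le\frac12\log N$. The range in between is empty for $N\ge55$. Inside it we obtain only $\frac32B_K$ at this particular step size.

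**Beyond exact evaluation.** Like the original theorem, our result assumes exact advantages. Lemma 3.2 relies on this, so regret arguments remain useful with a noisy critic.

**Beyond decision trees.** Lemma 3.1 uses only that a test partitions the current set of inputs. The proofs therefore apply unchanged to any finite family of such tests, including oblique splits. They do not apply to sequential base tasks, where the law of the next input depends on the policy.

## 6. Conclusion

We gave short proofs that learning a classification tree in an IBMDP is a fully observable problem and that ERPI solves it within the bound stated by Kohler et al. (2023b). Averaging over a box gives the Bellman equations, and convexity turns them into a contraction for the cumulative error.

## A. Proofs

### A.1 Lemma 3.1: averaging the Bellman equations

Draw $\phi\sim\mu(\cdot|o)$ and play $a$. Given the next observation $o'$, the next example has law $\mu(\cdot|o')$. Indeed, a base action draws it afresh from $\mu=\mu(\cdot|o_0)$, and an IGA conditions $\mu(\cdot|o)$ on a smaller box $o^\pm$.

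The expected value of the next state is therefore $\sum_{o'}T''(o,a,o')V^\pi(o')$. Since $\pi(a|o)$ does not depend on $\phi$, averaging the Bellman equations of the IBMDP over $\phi$ gives (1). The initial example has law $\mu$, so $J(\pi)=V^\pi(o_0)$. $\square$

*Agreement of the two definitions of the averages.* The proof holds for any bounded reward. Take the indicator of $C\times\{\bar o\}$, where $C$ is a set of examples. Its average is $\mu(C|\bar o)\mathbb 1_{o=\bar o}$. By (1) and (F1), the discounted visitation of $C\times\{\bar o\}$ is $\mu(C|\bar o)$ times a number independent of $C$. Conditioning the visitation distribution on $\bar o$ thus gives $\mu(\cdot|\bar o)$.

### A.2 Lemma 3.2: the potential interlaces the values

Subtracting a constant from all logits at $o$ does not change the policy, so $\pi_{k+1}(\cdot|o)=\nabla F_o(G_k(o,\cdot))$ for $k\ge0$. A convex function lies above its tangents. Applying this at $G_{k-1}$ and at $G_k=G_{k-1}+Q_k$ gives, at every observation,

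$$V_k=\langle\pi_k,Q_k\rangle\le\Phi_k-\Phi_{k-1}\le\langle\pi_{k+1},Q_k\rangle,$$

where $\langle\cdot,\cdot\rangle$ sums over actions. In particular, $m=\langle\pi_{k+1},Q_k\rangle-V_k$ is nonnegative.

By (1), the bounded function $D=V_{k+1}-V_k$ satisfies $D=m+\gamma PD$, where $P$ is the transition matrix of $\pi_{k+1}$ on $\Omega$. Then $\inf D\ge\gamma\inf D$, so $D\ge0$, and hence $D\ge m$. This says that $\langle\pi_{k+1},Q_k\rangle\le V_{k+1}$. $\square$

### A.3 Theorem 3.3: convergence of ERPI

Shifting all rewards changes neither the algorithm nor differences of values, so assume $R_{\min}=0$. Let $H=\Delta/(1-\gamma)$, $L=\log N$ and $E_j=V^{\pi^*}-V_j$.

**The recursion.** Fix $o$ and put $a^*=\pi^*(o)$. Keep only the term $a^*$ in the sum defining $\Phi_k$, and add up Lemma 3.2 starting from $\Phi_0=0$:

$$\sum_{j=1}^kQ_j(o,a^*)-\frac L\alpha\le\Phi_k(o)\le\sum_{j=2}^{k+1}V_j(o).$$

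Subtract both ends from $kV^{\pi^*}(o)=kQ^{\pi^*}(o,a^*)$ and use (1):

$$\sum_{j=2}^{k+1}E_j(o)\le\gamma\sum_{o'}T''(o,a^*,o')\sum_{j=1}^kE_j(o')+\frac L\alpha\le\gamma u_k+\frac L\alpha .$$

Adding $E_1(o)\le u_1$ proves (2). By Lemma 3.2 the values $V_j$ are nondecreasing in $j$, so

$$K\big(J(\pi^*)-J(\pi_K)\big)\le u_K\le(1+\gamma+\dots+\gamma^{K-1})\Big(u_1+\frac L\alpha\Big).$$

The uniform policy plays $a^*$ with probability at least $1/N$. Thus $V_1(o)\ge R''(o,a^*)/N$, while $V^{\pi^*}(o)\le R''(o,a^*)+\gamma H$. It follows that $u_1\le(1-1/N)\Delta+\gamma H=H-\Delta/N$, which proves (3).

**The constant.** By Cauchy–Schwarz, the first factor in (3) is at most $1/\sqrt{(1-\gamma^2)K}$. For $\alpha\ge25L/H$, the second factor is at most $H\big(1.04-(1-\gamma)/N\big)$. Since $B_K=H\sqrt{L/(2(1-\gamma)K)}$, it remains to check that

$$1.04-\frac{1-\gamma}N\le\sqrt{\frac{(1+\gamma)L}2}.$$

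The left side is affine in $\gamma$ and the right side is concave, so the endpoints $\gamma=1$ and $\gamma=0$ suffice. They read

$$1.04\le\sqrt L\qquad\text{and}\qquad1.04\le\sqrt{L/2}+1/N.$$

Both right sides increase with $N\ge3$, the second because $N^2>8\log N$. At $N=3$ they exceed $1.048$ and $1.074$ respectively. This proves (4). $\square$

### A.4 Theorem 3.4: equivalence with the Observation-IBMDP

Equations (1) are the Bellman equations of $\pi$ in the Observation-IBMDP. By (F1), its return there is $V^\pi(o_0)=J(\pi)$. By (F2), the optimal return of the Observation-IBMDP is attained by a deterministic reactive policy. It therefore equals the largest value of $J$ over such policies, which is $J(\pi^*)$. $\square$

### A.5 Proposition 3.5: extracting a deterministic policy

A maximum is at least an average, so $\langle\pi_D,Q_K\rangle\ge V_K$. The last paragraph of A.2, with $k=K$ and $\pi_D$ in place of $\pi_{k+1}$, gives $V^{\pi_D}\ge V_K$. Evaluating at $o_0$ finishes the proof. $\square$
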